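# The Price of Hidden Columns in Single-Controller Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adversary in a stochastic game can keep parts of the payoff matrices hidden by rarely playing certain columns. We prove two lower bounds on what this costs a learning agent, and give algorithms that match them as the horizon grows. We consider single-controller games with $N$ states and $k$ actions per player, in which the transitions are known, the payoffs are unknown but deterministic, and actions are observed. First, suppose that the agent may update its payoff model only $bNk$ times. If the game is ergodic and $k$ is large enough in terms of $b$, the optimal loss over $t$ steps is $t^{1/(\lfloor b\rfloor+1)+o(1)}$. Second, suppose that updates are free and the diameter is at most $\Delta$, where $N\ge3$, $k\ge5$ and $\Delta\ge4\log_2N$. Over exponentially long horizons the optimal worst-case loss is $\Theta(\Delta Nk^2)$, whereas an agent who is told the value of the game loses only $O(Nk^2+\Delta N)$.

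## 1 Introduction

In a single-controller stochastic game (SCSG), an agent and an adversary play a zero-sum matrix game at each state, and only the agent's action affects the next state. Brafman and Tennenholtz [2] gave a polynomial time learning algorithm for these games, called LSG, building on work of Kearns and Singh [8] and of Monderer and Tennenholtz [11]. They separated two tasks. *Global* exploration takes the agent to states about which it knows too little. *Local* exploration uncovers the matrix at a given state. The second task is peculiar to games, since a column can be examined only when the adversary chooses to play it.

LSG treats the column as its unit of knowledge. It plans against the columns that it knows completely, and it keeps sampling at a small rate in order to complete others. The later R-max algorithm [3] treats the single entry as its unit. It assumes the best about each unseen entry and replans whenever one becomes known. With known transitions and deterministic payoffs, this rule has a total loss that does not grow with the horizon. However, it may replan $Nk^2$ times where LSG replans $Nk$ times, and each new plan may send the agent across the state space.

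We ask whether these costs can be avoided. Our first result gives the trade-off between the two algorithms. With $r$ updates per column, and $k>(r+1)^2$, the best possible loss over $t$ steps grows as $t^{1/(r+1)+o(1)}$. In particular, for $k\ge5$, no method that consults the payoffs as rarely as LSG can improve on the order $\sqrt t$. Bounded loss requires a constant fraction of the $Nk^2$ updates made by R-max.

Our second result places no restriction on the agent. Since the adversary cannot move the agent, one might expect the cost of travel and the cost of examining entries to add. We show that they add when the value of the game is known, but that over long horizons they multiply when it is not. The analysis in [2] first assumes that the value is given and then discards this assumption. That step preserves polynomial bounds, but it changes the order of the optimal loss.

Total loss was used as a measure of learning in zero-sum games by Conitzer and Sandholm [5]. Much of the later work concerns noisy payoffs or unknown transitions. It gives bounds of order $\sqrt t$ [12, 17], and polylogarithmic bounds whose constants depend on the matrix [10, 18]. In those settings estimation alone forces a worst-case loss of order $\sqrt t$, even without an adversary [7], and this masks the cost that we study. We therefore assume known transitions, as does Lemma 3 of [2], where local exploration is analyzed. Our lower bounds apply all the more if the transitions are unknown.

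The closest work on limited updating concerns batched bandits [6, 13]. There, $O(\log\log t)$ batches suffice for the minimax rate, and geometric grids of $M$ batches give gap-dependent bounds of order $t^{1/M}$. Qiao and Wang [15] obtain $O(H+\log\log t)$ batches for Markov games with episodes of length $H$, when the learner controls both players. Our trade-off has a different source: there is no noise, and the adversary can impose a geometric grid on each column separately. Knowledge of the optimal value is known to help in noisy bandits [4], by easing estimation. We are not aware of earlier lower bounds of either of our two forms.

Sections 2 and 3 fix the model, and Section 4 states the theorems. The lower bounds are proved in Sections 5 and 6, and the algorithms are analyzed in Section 7. Section 8 concludes. Appendix A proves some standard facts.

## 2 Preliminaries

**Definition 1** *An SCSG has a set $S$ of $N$ states and $k$ actions for each player. It is specified by:*

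- **Payoffs:** *a matrix $A_s\in[-1,1]^{k\times k}$ for each state $s$, called its stage game. The agent receives $A_s(i,j)$ when it plays row $i$ and the adversary plays column $j$.*
- **Transitions:** *the probability $P(s'\mid s,i)$ of moving to $s'$ when the agent plays $i$ at $s$.*

We call $(s,j)$ a *column* and $(s,i,j)$ an *entry*. At each step the agent chooses a mixed action $x$. The adversary, who knows the game, the past and $x$, chooses a column. The row is then drawn from $x$. When $x$ is a function of the history, such an adversary is an ordinary history-dependent policy.

We say that $P$ has *diameter* at most $\Delta$, where $\Delta\ge1$, if the agent can reach any state from any other in at most $\Delta$ expected steps. As in [2], $P$ is *ergodic* if every stationary policy induces an irreducible chain. In that case $D$ denotes the supremum, over all policies and all $s,s'$, of the expected number of steps from $s$ until the next visit to $s'$. This number is finite (Appendix A).

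Let $Q$ be the polytope of distributions $q$ on state–row pairs such that
$$q(s'):=\sum_i q(s',i)=\sum_{s,i}q(s,i)P(s'\mid s,i)\quad\text{for all }s'.$$
Define
$$f_A(q)=\sum_s\min_j\sum_i q(s,i)A_s(i,j),\qquad v(A)=\max_{q\in Q}f_A(q).$$
The function $f_A$ is concave. When the diameter is finite, $v=v(A)$ is the average-reward value of the game [16]. For $h:S\to\mathbb R$, put
$$(T_Ah)(s)=\max_x\Big[\min_j\sum_i x_iA_s(i,j)+\sum_{i,s'}x_iP(s'\mid s,i)h(s')\Big].$$

**Lemma 1** *Let $P$ have diameter at most $\Delta$, and let $n$ be a bounded stopping time. The following hold for every adversary and initial state.*

1. *There is $h^*:S\to[-2\Delta,0]$ with $T_Ah^*=v(A)+h^*$. If the agent plays maximizers in $T_Ah^*$ for $n$ steps, its expected total payoff is at least $v(A)\,\mathbb En-2\Delta$.*
2. *If $P$ is ergodic and $q\in Q$, then $q(s)\ge1/D$ for all $s$. If the agent follows $\pi_q(i\mid s)=q(s,i)/q(s)$ for $n$ steps, its expected total payoff is at least $f_A(q)\,\mathbb En-2D$.*

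## 3 Our Measures of Complexity

A *learner* is given $P$ and the horizon $t\ge2$, but not $A$. Its *loss* is $tv$ minus its expected total payoff. Its *worst-case loss* is the supremum of the loss over payoff matrices, adversaries and initial states.

**Definition 2** *A learner with $B$ updates sees all states and actions immediately, but sees payoffs only on request. At the start of any step it may request an update, which reveals the payoffs of all entries played so far. It may do so at most $B$ times. An unrestricted learner sees each payoff immediately.*

Between updates the learner may react to the adversary's actions in any way, and it may time its updates using anything it has seen.

When the transitions are known, LSG needs an update only when the last missing entry of a column has been played. It is therefore a learner with $Nk$ updates. R-max is a learner with $Nk^2$ updates.

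## 4 The Main Theorems

**Theorem 1** *Let $P$ be any ergodic transition function, and let $r\ge0$ be an integer.*

*(a) Suppose that $k\ge2(r+1)$, and let $K=N(r+1)(k-r-1)$. Every learner with fewer than $K$ updates has worst-case loss at least*
$$\frac{(t/D)^{1/(r+1)}}{112K^3}-1.$$
*This holds even if every stage game is promised to have value $0$.*

*(b) If $r\ge1$, there is a learner with $rNk$ updates whose worst-case loss is at most*
$$\mathrm{poly}(N,k,\log t)\cdot\big((Dt)^{1/(r+1)}+D\big).$$

Under the promise in (a), the value is known and an optimal policy secures it from the first step. Thus the lower bound holds when the $\epsilon$-return mixing time of [2] equals 1. The learner in (b) is not told the value.

**Corollary 1** *Fix an ergodic $P$ and a real $b\ge0$, and let $r=\lfloor b\rfloor$. If $k>(r+1)^2/(r+1-b)$, then the optimal worst-case loss with $\lfloor bNk\rfloor$ updates is $t^{1/(r+1)+o(1)}$ as $t\to\infty$. Also, for every $k\ge2$, a fixed budget of fewer than $N\lfloor k^2/4\rfloor$ updates cannot give loss $t^{o(1)}$.*

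**Proof:** The condition on $k$ says that $bNk<K$, and it implies $k\ge(r+1)^2+1\ge2(r+1)$. Apply Theorem 1, using the trivial upper bound $2t$ when $r=0$. For the second claim take $r+1=\lfloor k/2\rfloor$. ∎

**Theorem 2** *Consider unrestricted learners.*

*(a) Let $N\ge3$, $k\ge5$ and $\Delta\ge4\log_2N$. There is a transition function of diameter at most $\Delta$ with the following property. For every integer $m$ with $2\le m\le k-3$ and every $t\ge(\Delta Nm^2)^{4m^2}$, every learner has worst-case loss at least*
$$\Delta N(m^2-1)/32.$$

*(b) For every $P$ of diameter at most $\Delta$, some learner has worst-case loss*
$$O\big(Nk^2+\Delta N\min\{k^2,\log t\}\big).$$

*(c) For every such $P$, a learner who is told $v$ can keep its loss at most $2Nk^2+6\Delta N$, for all $t$.*

Taking $m=k-3$, parts (a) and (b) give $\Theta(\Delta Nk^2)$ over long horizons. By (c), ignorance of the value then costs a factor of order at least $\min\{\Delta,k^2\}$. Part (b) also shows that, when $\Delta$ is large, a horizon exponential in $k^2$ is necessary for the full product to appear.

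Both lower bounds rest on one observation. The adversary can use familiar columns to make different rows expensive to try at very different scales. An unfamiliar column then comes into view one scale at a time. We use this in two ways.

1. Each newly visible scale may contain bad news, so the agent must update its model. This is the subject of Section 5.
2. Each newly visible scale may contain good news, so the agent must return to the state and look. This is the subject of Section 6.

## 5 Local Exploration with Few Updates

We prove Theorem 1(a). Fix a learner with fewer than $K$ updates. Let $R\ge1$ be one plus its worst-case loss over games whose stage games all have value $0$. Put
$$\gamma=\frac1{112K^3R},\qquad p_\ell=\frac{\gamma^\ell}{1+\gamma+\dots+\gamma^r}\quad(0\le\ell\le r).$$
It suffices to derive a contradiction from $t\ge D\gamma^{-(r+1)}$.

**The games.** Partition the rows into groups $G_0,\dots,G_r$, and split each group into two nonempty parts. In the *base game*, all states have the same matrix. It has $r+1$ *control columns*, and control column $\ell$ pays $\mathbf 1[i\in G_\ell]-p_\ell$ in row $i$. The remaining $k-r-1$ columns are *test columns*, and they pay $0$.

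A *task* is a triple $(s,j,\ell)$, where $j$ is a test column and $0\le\ell\le r$. There are $K$ tasks. Each task defines two *variants* of the base game: choose one of the two parts of $G_\ell$, and change its entries in column $(s,j)$ to $-1$.

All these stage games have value $0$. A uniformly random control column gives every row the expected payoff $0$. Conversely, the agent gets $0$ against every column by placing mass $p_\ell$ on an unchanged row of each group $G_\ell$.

**The adversary.** Let $\theta_\ell=p_{\ell+1}$ for $\ell<r$, and let $\theta_r=p_r/2$. Then $p_r/2\le\theta_\ell\le p_\ell/2$. The adversary performs the tasks one after another, in order of nondecreasing $\ell$. During task $(s,j,\ell)$, at state $s$, it responds to $x$ as follows.

- If $x(G_a)<p_a-\theta_\ell$ for some $a$, it plays control column $a$. We call this a *correction*.
- Otherwise it plays $j$. We call this a *test*.

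The task ends after $M_\ell=\lceil9KR/p_\ell\rceil\le10KR/p_\ell$ tests. At other states, and after the last task, the adversary plays a uniformly random control column. In the base game and in every variant, each step has conditional expected payoff at most $0$.

Call a test in a task of level $\ell$ *premature* if the row drawn belongs to some $G_a$ with $a>\ell$.

**Lemma 2** *In the base game, with probability at least $1/2$, all tasks are completed and no test is premature.*

**Proof:** A correction costs the agent at least $p_r/2$ in expectation, so the expected number of corrections is at most $2R/p_r$. There are at most $10K^2R/p_r$ tests.

Initially, and after each test or correction, the conditional expected wait for the state of the current task is at most $D$. Let $W$ be the completion time of the last task, truncated at $t$. Since $p_r\ge\gamma^r/2$,
$$\mathbb EW\le1+D+12DK^2R/p_r\le28DK^2R\gamma^{-r}\le t/4.$$
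By Markov's inequality, the tasks are completed with probability at least $3/4$.

In a test of level $\ell<r$, the mass of $x$ on later groups is at most
$$\sum_{a>\ell}p_a+(\ell+1)\theta_\ell\le(r+2)\gamma p_\ell\le K\gamma p_\ell.$$
Summing over all tests, a premature one occurs with probability at most $10K^3R\gamma<1/4$. ∎

The tasks occupy disjoint intervals of steps. If all are completed, at least one of them contains no update. By Lemma 2 there is thus a fixed task $(s,j,\ell)$ for which the following event $F$ has probability at least $1/(2K)$ in the base game:

- the task is completed;
- no update occurs during it;
- no entry $(s,i,j)$ with $i\in G_\ell$ is played before it.

On $F$, the learner sees none of these entries before the task ends. Hence the play up to that time, restricted to $F$, has the same law in the base game and in both variants of the task.

At each test of the task, the conditional expected losses in the two variants add up to $x(G_\ell)\ge p_\ell/2$. All other steps have nonnegative conditional expected loss. The two total losses therefore add up to at least
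$$\frac1{2K}\cdot M_\ell\cdot\frac{p_\ell}2\ge\frac94R.$$
But each is less than $R$. This contradiction proves Theorem 1(a). ∎

## 6 Forcing Repeated Global Exploration

We prove Theorem 2(a). Put
$$d=\Delta/2,\qquad n=\lceil N/2\rceil,\qquad K=m^2-1,\qquad R=dnK/8.$$
Then $n\ge2$, $R\ge2$ and $R\ge\Delta N(m^2-1)/32$. Suppose, for a contradiction, that some learner has worst-case loss less than $R$ for the following transitions.

**The transitions.** Arrange the states in a complete binary tree with $N$ nodes. At an internal node, the agent chooses a child and receives $-1$. The $n$ leaves are called *rooms*. In a room, one row is the *exit*. It leads to the root with probability $1/d$, and otherwise leaves the state unchanged. All other rows leave the state unchanged. The diameter is at most $d+2\log_2N\le\Delta$.

**The games.** Let
$$\gamma=\frac1{66dKR},\qquad\lambda=\gamma^{m^2},\qquad c_i=\gamma^{m-i},\qquad\kappa_j=\gamma^{m(m-j)}\qquad(1\le i,j\le m).$$
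Number the pairs $(i,j)$ by $e=(j-1)m+i$. The constants are chosen so that
$$c_i\kappa_j\gamma^e=\lambda.\tag{1}$$
In the base game, every room has the following matrix.

| | idle | toll | test $j$ |
|---|---|---|---|
| safe | $0$ | $\lambda$ | $\lambda$ |
| risky | $\lambda$ | $0$ | $-\kappa_j$ |
| probe $i$ | $0$ | $-c_i$ | $0$ |

The exit and any remaining rows pay $-1$. Any remaining columns are copies of the idle column. By *entry $e$* of a room we mean the entry (probe $i$, test $j$) with number $e$.

The *variant* $(a,e)$ differs from the base game only in room $a$. There, entry $e=(i,j)$ becomes $1$, and all test columns after $j$ become copies of the idle column.

In each of these games, $v$ is the largest value of a stage game, since the agent can settle in the best room. By playing minimax in every stage game, the adversary holds the expected payoff of each step to at most $v$. The safe row shows that $v\ge0$.

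**Lemma 3** *The variant $(a,e)$ has value at least $\lambda\gamma^e/4$.*

**Proof:** In room $a$, give the risky row probability $\gamma^e/4$, and give probe $i$ probability $\kappa_j\gamma^e/4$. Give the rest, which is at least $1/2$, to the safe row.

The idle column pays $\lambda\gamma^e/4$. By (1), the toll pays at least $\lambda/2-\lambda/4$. In test $j$ the risky row and the probe cancel, leaving at least $\lambda/2$. For $j'<j$ we have $\kappa_{j'}\le\gamma^m\kappa_j\le c_i\kappa_j$, so by (1) test $j'$ pays at least $\lambda/2-\lambda/4$. ∎

**The adversary.** For $e=(i,j)$, let $y^e$ play test $j$ with probability $c_i\gamma^e$, the toll with probability $d\gamma^e$, and the idle column otherwise. Against $y^e$ in the base game:

- the safe row earns at most $2d\lambda\gamma^e$;
- the risky row earns at most $0$, by (1);
- probe $i'$ earns $-dc_{i'}\gamma^e$. If $i'\ge i$, this is at most $-d$ times the probability that test $j$ is played.

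Play begins with $K$ phases. Phase $e$ lasts $t_e=\lceil32R/(\lambda\gamma^e)\rceil$ steps, during which the adversary uses $y^{e+1}$ in every room. Afterwards it plays minimax in every stage game. Since $1/\gamma\le(\Delta Nm^2)^2$, the phases fit within the horizon:
$$\sum_et_e\le33KR\,\gamma^{-(2m^2-1)}\le\gamma^{-2m^2}\le t.$$
Moreover,
$$\sum_et_e\cdot2d\lambda\gamma^{e+1}\le66dKR\gamma=1.\tag{2}$$

Let $X$ count departures from rooms during the phases. Let $Y$ count the steps at which, during some phase $e$, an entry numbered higher than $e$ is played. The exit row and the probes each pay at least $d$, in expectation, per unit of $X$ or $Y$. By (2), the expected payoff during the phases is at most $1-d\,\mathbb E(X+Y)$. Hence
$$\text{loss in the base game}\ \ge\ d\,\mathbb E(X+Y)-1.\tag{3}$$

For $e\le K$, let $F_{a,e}$ be the event that entry $e$ of room $a$ is not played before phase $e$, and that the agent spends no step of phase $e$ in room $a$.

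**Lemma 4** *In the base game, $\Pr(F_{a,e})\le1/4$.*

**Proof:** Consider the variant $(a,e)$, where $e=(i,j)$. Let the adversary follow the same phases until one of three things happens:

- entry $e$ of room $a$ has been played;
- the agent is about to act in room $a$ during phase $e$;
- phase $e$ ends.

Let $\tau$ be the number of steps taken by then. From that point on the adversary plays minimax, so later steps have nonnegative expected loss.

No test column after $j$ is used before phase $e$. Thus the first $\tau$ steps can be coupled with play in the base game. The only possible difference is that the last payoff is $1$ instead of $0$. By (2), the expected payoff of these steps is at most $2$.

On $F_{a,e}$ we have $\tau\ge t_e$. By Lemma 3, the loss in the variant is at least
$$\frac{\lambda\gamma^e}4\,t_e\Pr(F_{a,e})-2\ \ge\ 8R\Pr(F_{a,e})-2.$$
This is less than $R$, and $R\ge2$. The claim follows. ∎

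Consider the $nK$ pairs $(a,e)$ in the base game. At most $Y$ of them have their entry played before their phase. The number of rooms visited in a phase is at most one more than the number of departures in it. So at most $X+K$ pairs have their room visited during their phase. For every other pair, $F_{a,e}$ occurs. By Lemma 4,
$$\mathbb E(X+Y)\ge\tfrac34nK-K\ge\tfrac14nK.$$
By (3), the loss is at least $2R-1\ge R$. This contradiction proves Theorem 2(a). ∎

These transitions are not ergodic, but this is inessential. Mix every transition with a uniformly random state, with weight $\xi>0$. The result is ergodic. Expected total payoffs change by at most $2\xi t^2$, and the equation in Lemma 1 shows that the value falls by at most $2\xi\Delta$. For fixed $t$ and small $\xi$, the bounds on the loss and on the diameter therefore hold up to arbitrarily small errors.

## 7 The Algorithms and Their Analysis

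As in R-max [3], we use optimistic payoffs $U$, which agree with $A$ on revealed entries and equal $1$ elsewhere. The functions $f_U$ decrease over time, and $v(U)\ge v$.

### 7.1 Learning with $rNk$ updates

The algorithm averages policies that maximize individual visit probabilities, a device also used in [15]. It pays for exploration out of earnings above the value; a related use of surplus appears in [18]. The main difficulty is that the set of near-optimal policies can expand when the optimistic value falls. Lemma 6 controls this expansion.

Set
$$J=Nk^2+\lfloor\log_2t\rfloor+1,\qquad\Gamma=5NkJ,$$
$$\Lambda=Nk^2\ln(2Nk^2Jt),\qquad R_0=2\Gamma\Lambda(Dt)^{1/(r+1)}.$$
Play is divided into segments $e=1,2,\dots$. Segment $e$ starts at step $\tau_e$, lasts $n_e$ steps, and proceeds as follows.

1. Let $f_e=f_U$ and $u_e=v(U)$ for the current $U$. Set
$$Z_e=\sum_{a<e}n_a(u_a-u_e),\qquad R_e=R_0+Z_e/\Gamma.$$
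2. Let $Q_e=\{q\in Q:f_e(q)\ge u_e-R_e/\tau_e\}$. For each $(s,i)$, find a point of $Q_e$ that maximizes $q(s,i)$, and call the maximum $\mu_e(s,i)$. Let $q_e$ be the average of these $Nk$ points.
3. Follow $\pi_{q_e}$. A column *fires* when its unrevealed entries have been played a total of $\lceil R_e\rceil$ times in this segment.
4. If a column fires, end the segment and request an update. Otherwise end the segment, without an update, when the number of the next step is a power of two.

Each segment requires $Nk+1$ linear programs. Every update reveals a new entry, so there are at most $J$ segments. Note that $n_e\le\tau_e$, that $R_e$ is nondecreasing, that $q_e\in Q_e$, and that $\mu_e/(Nk)\le q_e\le\mu_e$. We first analyze the algorithm with no cap on its updates.

**Lemma 5** *The loss is at most $\Gamma R_0+2DJ$.*

**Proof:** Condition on the past at the start of segment $e$, and compare its total payoff with $n_eu_e$. There are three sources of shortfall.

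- Replacing $u_e$ by $f_e(q_e)$ costs at most $n_eR_e/\tau_e\le R_e$.
- By Lemma 1, passing to the $U$-payoffs of the entries played costs at most $2D$ in expectation.
- Unrevealed entries are played at most $2NkR_e$ times, and each such play costs at most $2$.

The total is at most $5NkR_e+2D$.

Let $Z=\sum_en_e(u_e-v)$. Then $Z\ge Z_e$ for every $e$, so
$$\text{loss}\le\mathbb E\Big[\sum_e(5NkR_e+2D)-Z\Big]\le\mathbb E\big[\Gamma R_0+Z+2DJ-Z\big].\qquad∎$$

**Lemma 6** *If $a<e$, then $\mu_e(s,i)/R_e\le2\Gamma\,\mu_a(s,i)/R_a$ for all $(s,i)$.*

**Proof:** The first $a$ segments contain at least $\tau_a$ steps, so $\tau_a(u_a-u_e)\le Z_e\le\Gamma R_e$. Hence every $q\in Q_e$ satisfies
$$f_a(q)\ge f_e(q)\ge u_e-R_e/\tau_e\ge u_a-2\Gamma R_e/\tau_a.$$
Let $q^*$ maximize $f_a$, and let $\theta=R_a/(2\Gamma R_e)\le1$. By concavity, $\theta q+(1-\theta)q^*\in Q_a$. Thus $\mu_a\ge\theta\mu_e$. ∎

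**Lemma 7** *With probability at least $1-1/t$, no column fires more than $r$ times.*

**Proof:** For a column $c=(s,j)$, let $w_e(c)$ be the largest value of $\mu_e(s,i)/R_e$ over its unrevealed entries, or $0$ if there are none. Always $w_e(c)\le1/R_0$, and a column with $w_e(c)=0$ cannot fire. We consider two kinds of failure.

*First, $c$ may fire in segment $e$ while some unrevealed entry with $\mu_e(s,i)/R_e\ge(\Lambda/R_0)w_e(c)$ remains unplayed.* The column is chosen before the row is drawn. So each play of an unrevealed entry of $c$ falls on this entry with conditional probability at least $\Lambda/(Nk^2R_0)$. The chance that $\lceil R_e\rceil$ such plays all miss it is at most $\exp(-\Lambda/(Nk^2))$. Summing over the $Nk^2$ entries and $J$ segments gives at most $1/(2t)$.

*Second, $c$ may fire in segment $e$ although $w_e(c)\le1/(6Dkt)$.* Since $q_e(s)\ge1/D$, each step then plays an unrevealed entry of $c$ with conditional probability at most $Dk\,w_e(c)R_e\le R_e/(6t)$. With $M=\lceil R_e\rceil$, the chance of firing is at most
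$$\binom tM\Big(\frac{R_e}{6t}\Big)^M\le2^{-M}\le2^{-R_0}.$$
Summing over columns and segments again gives at most $1/(2t)$.

Suppose that neither failure occurs. If $c$ fires in segment $a$, the ensuing update and Lemma 6 give, for all $e>a$,
$$w_e(c)\le\frac{2\Gamma\Lambda}{R_0}\,w_a(c)=(Dt)^{-1/(r+1)}w_a(c).$$
After $r$ firings, every later segment therefore has
$$w_e(c)\le\frac{(Dt)^{-r/(r+1)}}{R_0}=\frac1{2\Gamma\Lambda Dt}\le\frac1{6Dkt}.$$
So $c$ does not fire again. ∎

If the algorithm ever requests more than $rNk$ updates, let it play arbitrarily instead. By Lemma 7, this adds at most $2$ to the loss. Together with Lemma 5, this proves Theorem 1(b). ∎

### 7.2 Learning with unrestricted updates

Now $U$ is revised after every step. The R-max rule plays the policy of Lemma 1(1) for $U$, and recomputes it whenever a new entry is revealed. There are at most $Nk^2+1$ periods between recomputations, and each costs at most $2\Delta+2$. This gives the bound $O(\Delta Nk^2)$.

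The remaining bounds use a form of real-time dynamic programming [1, 9]. A *run with target $g$* starts with $h\equiv0$. At state $s$ it computes $w=(T_Uh)(s)-g$. If $w<-2\Delta$, the run *fails* and stops. Otherwise it plays a maximizer in $(T_Uh)(s)$ and replaces $h(s)$ by $\min\{h(s),w\}$.

**Lemma 8** *A run with $g\le v$ never fails. For any $g$, a run whose length $n$ is a bounded stopping time has expected total $U$-payoff at least $g\,\mathbb En-6\Delta N$.*

**Proof:** Let $h^*$ be as in Lemma 1. If $g\le v$ and $h\ge h^*$, then $T_Uh-g\ge T_Ah^*-v=h^*$. By induction, $h\ge h^*\ge-2\Delta$ throughout, and the run never fails.

For the second claim, let $s_\tau$ and $h_\tau$ be the state and the function at the start of step $\tau$. The conditional expectation of the $U$-payoff plus $h_\tau(s_{\tau+1})$ is at least $g+h_{\tau+1}(s_\tau)$. So the expected shortfall from $gn$ is at most the expectation of
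$$\sum_{\tau=1}^n\big[h_\tau(s_{\tau+1})-h_{\tau+1}(s_\tau)\big]\le2\Delta+\sum_{\tau=1}^{n-1}\big[h_\tau(s_{\tau+1})-h_{\tau+2}(s_{\tau+1})\big].$$
The last sum counts each decrease of $h$ at most twice, and the decreases total at most $2\Delta N$. ∎

Over the whole play, the $U$-payoffs exceed the true payoffs by at most $2Nk^2$. A single run with $g=v$ therefore proves Theorem 2(c).

If $v$ is unknown, let $C=\lceil6\Delta N\rceil$, and start with $u=1$ and level $\ell=0$. Repeatedly perform a run with target $g=u-2^{-\ell}$, for at most $C2^\ell$ steps.

- If the run is completed, increase $\ell$ by one.
- If it fails, set $u=g$ and replace $\ell$ by $\max\{\ell-1,0\}$.

By Lemma 8, $u\ge v$ always. By the same lemma, the loss is at most $2Nk^2$ plus the expected sum of the charges $C+n(v-g)$, taken over all runs, where $n$ is the length of the run.

Write $z=2^\ell(u-v)\ge0$ at the start of a run. A failed run is charged at most $C$, a completed run is charged $(2-z)C$, and a run cut off by the horizon is charged at most $2C$. At most one failure occurs at level $0$, since it lowers $u$ by $1$ and leaves $u>v\ge-1$. Thus failures outnumber completed runs by at most one, and the total charge is at most
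$$3C+\sum_{\text{completed runs}}(3-z)C.$$

Between two completed runs at level $\ell$ there is a failure at level $\ell+1$, which lowers $2^\ell(u-v)$ by $1/2$. So each level has at most six completed runs with $z<3$. At most $\log_2t$ levels have a completed run. The loss is therefore at most $2Nk^2+3C+18C\log_2t$. Choosing the better of this algorithm and the R-max rule proves Theorem 2(b). ∎

## 8 Conclusion

We have identified two limits on learning in SCSGs that persist when the transitions are known and the payoffs are free of noise. For large action sets, an agent that updates its model $r$ times per column faces the loss exponent $1/(r+1)$. An agent that updates freely, but does not know the value, can over a long horizon be made to pay on the order of one crossing of the state space per entry.

Some gaps remain. The polynomial factors in Theorem 1 do not match, and the theorem does not fix the exponent for budgets between $N(r+1)(k-r-1)$ and $N(r+1)k$. Its lower bound does not cover an agent that watches its payoffs continuously and is charged only for changing its policy. At intermediate horizons, the bounds of Theorem 2 differ by a factor of order $\log(\Delta Nk)$ and by the additive term $Nk^2$.

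## A Standard Facts

**Finiteness of $D$.** Fix $s'$. Let $S_n$ be the set of states other than $s'$ from which the agent can be sure to avoid $s'$ for $n$ more steps. These sets decrease, and they are constant from $n=N$ on. A nonempty limit would be closed under some stationary policy, contrary to ergodicity. Hence, from any other state, every policy reaches $s'$ within $N$ steps with probability at least $p^N$, where $p$ is the smallest positive transition probability.

**Proof of Lemma 1:** At each state, divide the simplex into finitely many polytopes on which $\min_j\sum_ix_iA_s(i,j)$ is linear. Take their vertices as the actions of a finite Markov decision process, with this minimum as the reward. Its Bellman operator is $T_A$. It includes the pure actions, so it is communicating. The equation $T_Ah=g+h$ therefore has a solution with constant $g$ [14, Chapters 8–9].

Averaging this equation under $q\in Q$ gives $g\ge f_A(q)$. Equality holds for a stationary distribution of a maximizing policy, so $g=v(A)$.

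For each row $i$, the equation gives $h(s)\ge-2+\sum_{s'}P(s'\mid s,i)h(s')$. Following a fastest policy from $s$ to any state $s''$ yields $h(s)\ge h(s'')-2\Delta$. Take $h^*=h-\max h$. The payoff bound in part 1 follows by telescoping and optional stopping.

For part 2, $q(\cdot)$ is the unique stationary distribution of $\pi_q$, defined arbitrarily wherever $q(s)=0$. By irreducibility $q(s)>0$, and $1/q(s)$ is a mean return time, which is at most $D$. Let $\rho(s)=\min_j\sum_i\pi_q(i\mid s)A_s(i,j)$, whose stationary mean is $f_A(q)$. Let $h$ solve the Poisson equation $f_A(q)+h=\rho+P_{\pi_q}h$. Then $h(s)-h(s')$ is the expected sum of $\rho-f_A(q)$ on the way from $s$ to $s'$, which is at most $2D$. Telescoping and optional stopping complete the proof. ∎
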